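\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A Sharp Global Bound for Path-Minimal Knots in Chebyshev Approximation by Continuous Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\theta(x)$ be the error of best uniform approximation of a continuous function by continuous splines with $p$ interior knots $x$. The usual necessary conditions for minimality of $\theta$ test small displacements of the knots. We allow displacements of any length, during which knots may meet, and call $x$ path-minimal if no path on which $\theta\le\theta(x)$ leads from $x$ to a smaller value. Strict local minimisers are path-minimal. We prove that the error at a path-minimal point does not exceed the globally least error with $q$ free knots. For pieces of a common degree $n$, one has $q=p$ if $n=1$, $q=\lfloor(2p-1)/(n+1)\rfloor$ if $n=2,3,4$, and $q=\lfloor p/3\rfloor$ if $n\ge5$. These values are the largest possible for every $n$ and $p$. For every $e$ above that least error, the set $\{\theta<e\}$ is path-connected. For unequal degrees, the bound and the connectedness hold with $q=\lfloor p/3\rfloor$, the comparison being with splines of the smallest degree. For linear splines, path-minimality is necessary and sufficient for global optimality.
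\end{abstract}

\noindent\textbf{Keywords:} Chebyshev Approximation, Free Knots, Global Optimality, Sublevel Sets.\\
\noindent\textbf{AMS classification:} 41A15, 41A50, 90C26.

\section{Introduction}\label{sec:one}

Let $f:[a,b]\to\R$ be continuous, let $p\ge1$ and $n_0,\dots,n_p\ge1$ be integers, and let
$$X=\{x:\ a=x_0<x_1<\dots<x_p<x_{p+1}=b\}.$$
Write $\Pi_n$ for the polynomials of degree at most $n$, and $\Sigma(x)$ for the continuous functions which agree on each $[x_i,x_{i+1}]$ with a member of $\Pi_{n_i}$. With $\|\cdot\|$ the uniform norm, the free knots problem is to minimise over $X$ the function
$$\theta(x)=\min_{\sigma\in\Sigma(x)}\|\sigma-f\|.$$

This function is not convex, and the classical alternance conditions for free knots leave a gap between necessity and sufficiency \cite{Br,Mu,Nu,Sc}. For continuous splines, Sukhorukova and Ugon \cite{SU} characterised inf-stationarity by alternance; variable degrees are treated in \cite{CSU17}. Peiris, Pham and Sukhorukova \cite{PPS} gave sufficient conditions for global optimality of linear splines with one knot. Our starting point is the constructive approach of Crouzeix, Sukhorukova and Ugon \cite{CSU}. They displace one knot slightly, without increasing the error, so that either $\theta$ or the number of knots of maximal deviation decreases. A point near which neither improvement is available is a local w-minimum, and their main result \cite[Theorems 5.1 and 5.2]{CSU} is a necessary condition for this property.

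That result describes one step of a descent. In this paper we determine how far a descent can always be continued, when all knots may move and travel any distance. We call $x$ \emph{path-minimal} if no path on which $\theta\le\theta(x)$ leads from $x$ to a smaller value; knots are allowed to meet along the path. A strict local minimiser is both path-minimal and w-minimal. Denote by $E_{n,q}(f)$ the infimum of $\|\tau-f\|$ over all continuous splines $\tau$ with $q$ interior knots and pieces in $\Pi_n$, and set
\begin{equation}\label{Q}
Q_n(p)=\begin{cases}
p&\text{if } n=1,\\
\lfloor (2p-1)/(n+1)\rfloor&\text{if } n=2,3,4,\\
\lfloor p/3\rfloor&\text{if } n\ge5.
\end{cases}
\end{equation}
We consider two situations:
\begin{description}
\item[(A)] the degrees are arbitrary, $n=\min_i n_i$ and $q=\lfloor p/3\rfloor$;
\item[(B)] $n_0=\dots=n_p=n$ and $q=Q_n(p)$.
\end{description}
Our main result is that, in both, a necessary condition for path-minimality is
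$$\theta(x)\le E_{n,q}(f).$$
Thus, from any starting point, the knots can be moved without exceeding the initial error until the error is at most $E_{n,q}(f)+\varepsilon$, for any $\varepsilon>0$. In situation (B), $q$ cannot be replaced by $q+1$, whatever $n$ and $p$ are. In contrast with the conditions of \cite{CSU,SU}, this one compares $x$ with a global optimum. For linear splines it is also sufficient.

Section~\ref{sec:two} introduces deformations of a spline towards a competitor, and the jammed positions at which they stop. Section~\ref{sec:three} proves an alternance property of every piece of a jammed spline. Section~\ref{sec:four} deduces that a jammed spline which differs from the competitor has few knots. Section~\ref{sec:five} contains the optimality condition, the proof that it is sharp, and a comparison with earlier work.

\section{Some general results}\label{sec:two}

\subsection{Chains and path-minimality}

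Let $\overline X$ be the closure of $X$. A \emph{chain} is a tuple $c=(x;P_0,\dots,P_p)$ with
$$x\in\overline X,\qquad P_i\in\Pi_{n_i},\qquad P_i(1)=P_{i+1}(0)\quad(i<p).$$
Chains form a closed subset of a finite dimensional space. \emph{Piece} $i$ of $c$ is the curve
$$u\mapsto\big((1-u)x_i+ux_{i+1},\,P_i(u)\big),\qquad 0\le u\le1.$$
It lies over $I_i=[x_i,x_{i+1}]$. If $x_i<x_{i+1}$, the piece is \emph{proper}, and it is the graph over $I_i$ of a polynomial $\sigma_i\in\Pi_{n_i}$. Otherwise it is \emph{vertical}: a vertical segment or a point. The proper pieces define a piecewise polynomial function $\sigma$, possibly with jumps. The union of all the pieces is the \emph{trace} $\Gamma(c)$. Set
$$\err(c)=\max\,[\,|v-f(t)|:(t,v)\in\Gamma(c)\,].$$
For $x\in\overline X$, let $\theta(x)$ be the infimum of $\err(c)$ over the chains with knots $x$. On $X$ this is the function of the introduction.

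\begin{pro}\label{pro:cont}
The infimum is attained, and $\theta$ is continuous on $\overline X$.
\end{pro}
\begin{proof}
For fixed $x$, the error is continuous and coercive in $(P_0,\dots,P_p)$. If the $P_i$ are kept and $x$ is replaced by $y$, the error changes by at most $\omega(\max_i|x_i-y_i|)$, where $\omega$ is the modulus of continuity of $f$. The same bound follows for $|\theta(x)-\theta(y)|$.
\end{proof}

\begin{defin}
A point $x\in\overline X$ is path-minimal if there is no continuous $y:[0,1]\to\overline X$ with $y(0)=x$, $\theta(y(s))\le\theta(x)$ for all $s$, and $\theta(y(1))<\theta(x)$.
\end{defin}

Global minimisers are path-minimal. So are strict local minimisers, since a path on which $\theta\le\theta(x)$ cannot leave such a point.

Neither local minimality nor w-minimality can yield a bound of the kind we seek. Given $x\in X$, let $f$ be a broken line with $n_0+4$ knots, all interior to $I_0$, which vanishes outside their span and equals $1$ and $-1$ alternately at the $n_0+2$ middle ones. Then $\theta=1$ near $x$, and the optimal spline $\sigma=0$ has no knot of maximal deviation. So $x$ is a local minimum and a local w-minimum, however large $p$ is, while $E_{1,n_0+4}(f)=0$. Paths allow such a plateau to be crossed.

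\subsection{Moves and jammed chains}

From here to the end of section~\ref{sec:four}, we fix $n$ with $1\le n\le\min_i n_i$, an integer $q\ge0$, points $a=z_0<z_1<\dots<z_{q+1}=b$, and a continuous function $\tau$ which agrees with some $\tau_j\in\Pi_n$ on $K_j=[z_j,z_{j+1}]$. To keep the two splines apart, we call $z_1,\dots,z_q$ the \emph{nodes} and $K_0,\dots,K_q$ the \emph{panels}. For a chain $c$, we write $\delta=\sigma-\tau$.

The \emph{corridor} of $c$ is the compact set
$$R(c)=\{(t,(1-s)\tau(t)+sv):\ (t,v)\in\Gamma(c),\ 0\le s\le1\}.$$
Its area is
$$A(c)=\int_a^b|\delta|=\sum_{i=0}^p(x_{i+1}-x_i)\int_0^1\big|P_i(u)-\tau((1-u)x_i+ux_{i+1})\big|\,du,$$
which is a continuous function of $c$.

\begin{defin}
A move from $c$ is a continuous path of chains which starts at $c$ and whose traces all lie in $R(c)$. A chain is jammed if its vertical pieces are points and no move from it ends at a chain of smaller area.
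\end{defin}

If $\Gamma(c')\subset R(c)$, then $R(c')\subset R(c)$. Hence a move followed by a move is a move, and the area never exceeds its initial value. By convexity of the absolute value, every chain $c'$ of a move from $c$ satisfies
\begin{equation}\label{err}
\err(c')\le\max\,[\,\err(c),\ \|\tau-f\|\,].
\end{equation}

\begin{pro}\label{pro:jam}
From every chain there is a move to a jammed chain.
\end{pro}
\begin{proof}
i) The chains with trace in $R(c)$ form a compact set. This set is defined by a first order formula in polynomial inequalities, so it is semialgebraic by the Tarski--Seidenberg theorem. The connected components of a semialgebraic set are closed in it and path-connected \cite[Theorem 2.4.5 and Proposition 2.5.13]{BCR}. Minimise $A$ over the component containing $c$. The minimiser is reached by a move, and no further move decreases the area.

ii) Consider a maximal run of consecutive vertical pieces of this minimiser, lying over $t$. Its trace is convex, so linear interpolation of the $P_i$ is a move to the following position. If $t\in\{a,b\}$, all pieces of the run are points. Otherwise the first goes linearly from $\sigma(t-)$ to $\sigma(t+)$ and the others are points. It remains to show that $\sigma(t-)=\sigma(t+)$.

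iii) Suppose that $\sigma(t-)<\sigma(t+)$; the other case is symmetric. Let $\sigma^-$ and $\sigma^+$ be the polynomials to the left and right of $t$, and let $v$ be the median of $\sigma(t-),\tau(t),\sigma(t+)$. For small $\varepsilon\ge0$, the equations
$$s^\pm=t+\varepsilon\,(\sigma^\pm(s^\pm)-v)$$
have unique solutions near $t$. They are continuous in $\varepsilon$, and for $\varepsilon>0$ they satisfy $s^-\le t\le s^+$ and $s^-<s^+$. Replace the vertical segment by the graph of $\ell(s)=v+(s-t)/\varepsilon$ over $[s^-,s^+]$. Shorten the two proper pieces accordingly, and carry the point pieces along with $s^+$.

If $s^+>t$, then $v<\sigma(t+)$, so $\tau(t)\le v$. Since the slope of $\ell$ is large, $\tau<\ell<\sigma$ on $(t,s^+)$. Likewise $\sigma<\ell<\tau$ on $(s^-,t)$. We have a move which decreases the area, a contradiction.
\end{proof}

For a jammed chain, $\sigma$ and $\delta$ are continuous. A \emph{breakpoint} of $\sigma$ is a point of $(a,b)$ where its polynomial changes. Let $y$ run along a path in $\overline X$ which starts at $x$, and assume that $\sigma$ always agrees on each $[y_i,y_{i+1}]$ with a member of $\Pi_{n_i}$. Then $P_i(u)=\sigma((1-u)y_i+uy_{i+1})$ defines a move, which we call a \emph{shift}. A shift leaves $\sigma$ unchanged and the chain jammed. When knots pass each other in a shift, they are relabelled in increasing order.

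\section{An alternance theorem for jammed chains}\label{sec:three}

Consider a jammed chain. Piece $i$ is \emph{null} if $\delta=0$ on $I_i$. A proper piece is \emph{long} if there is a node in the interior of $I_i$, and \emph{short} otherwise. The \emph{neighbours} of piece $i$ at its ends $x_i$ and $x_{i+1}$ are the pieces $i-1$ and $i+1$, when they exist.

\begin{defin}
Let $\xi$ be an end of a proper piece $i$.
\begin{enumerate}
\item The end is loose if the neighbour at $\xi$ exists and is null, and either this neighbour is a point or $\xi$ is not a node.
\item The end is blocked if $\delta(\xi)\ne0$, the neighbour at $\xi$ exists and is proper, and its polynomial $\hat\sigma$ satisfies $\delta(\xi)\,(\hat\sigma-\sigma_i)\ge0$ on a two-sided neighbourhood of $\xi$.
\end{enumerate}
\end{defin}

At a loose end, $\delta(\xi)=0$ and the neighbour can be prolonged along $\tau$ a little way into $I_i$. At a blocked end, the two polynomials are tangent.

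The \emph{cells} of a proper piece $i$ are the intervals $C=I_i\cap K_j$ of positive length. The polynomial of such a cell is $d_C=\sigma_i-\tau_j\in\Pi_{n_i}$. Let $Z(C)$ be the number of zeros of $d_C$ in the closed interval $C$, counted with multiplicity, zeros at loose ends of the piece being left out. The \emph{weight} of the cell is
$$\nu(C)=Z(C)+\text{the number of blocked ends of piece $i$ which belong to }C.$$
If $d_C=0$, we set $\nu(C)=\infty$.

In Chebyshev's theorem, too few alternations allow a polynomial correction which reduces the error. The next theorem is the analogue for a single piece. As in \cite[section 5.2]{CSU}, a knot follows the intersection of the corrected piece with its neighbour. Here the intersection need not be transversal.

\begin{thm}\label{thm:alt}
In a jammed chain, the weights of the cells of a proper piece $i$ add up to at least $n_i+1$.
\end{thm}
\begin{proof}
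Suppose that the sum is at most $n_i$. Then $\delta$ has finitely many zeros in $I_i$.

i) We attach an exponent $m(\zeta)$ to each blocked end, and to each zero $\zeta\in I_i$ of $\delta$ which is not a loose end. For a blocked end, $m(\zeta)=1$. For a zero which belongs to only one cell, $m(\zeta)$ is its multiplicity. A zero common to two cells has multiplicities $m^-,m^+\ge1$. In that case choose
$$m(\zeta)\in\{m^-+m^+-1,\ m^-+m^+\},$$
odd if and only if $\delta$ changes sign at $\zeta$. Note that $m(\zeta)\ge\max(m^-,m^+)$. The polynomial
$$\psi(t)=\pm\prod_\zeta(t-\zeta)^{m(\zeta)}$$
belongs to $\Pi_{n_i}$, and its sign can be chosen so that $\delta\psi\ge0$ on $I_i$.

The quotient $h=\delta/\psi$ has one-sided limits in $(0,\infty]$ at all points of $I_i$ other than loose ends. So it has a positive lower bound outside any neighbourhood of the loose ends. At a loose end, $h$ vanishes, and it increases strictly as one enters $I_i$.

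ii) For small $\varepsilon\ge0$, replace $\sigma_i$ by $\sigma_i-\varepsilon\psi$. The deviation from $\tau$ becomes $(1-\varepsilon/h)\delta$, which lies between $0$ and $\delta$ wherever $h\ge\varepsilon$. We now restore the connection at each end $\xi$. Nothing is needed if $\psi(\xi)=0$ or if there is no neighbour. Three cases remain.

\emph{The end is loose.} Move the knot to the nearby point $\xi_\varepsilon\in I_i$ with $h(\xi_\varepsilon)=\varepsilon$, and prolong the neighbour along $\tau$ up to $\xi_\varepsilon$. This removes from piece $i$ the points near $\xi$ where $h<\varepsilon$.

\emph{One has $\delta(\xi)\ne0$ and the neighbour is a point.} Turn the neighbour into the vertical segment between $\sigma(\xi)$ and $\sigma(\xi)-\varepsilon\psi(\xi)$.

\emph{One has $\delta(\xi)\ne0$, the neighbour is proper and the end is not blocked.} Here $\psi(\xi)$ is nonzero and has the sign of $\delta(\xi)$. The function $g=(\sigma_i-\hat\sigma)/\psi$ is analytic near $\xi$, vanishes at $\xi$, and takes positive values arbitrarily close to $\xi$. So, on one side of $\xi$, it increases strictly with the distance to $\xi$. Move the knot to the point $\xi_\varepsilon$ on that side where $g=\varepsilon$. There $\sigma_i-\varepsilon\psi=\hat\sigma$. Between $\xi$ and $\xi_\varepsilon$ one has $0\le g\le\varepsilon$, and the new function is
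$$\sigma-g\psi\quad\text{if }\xi_\varepsilon\in I_i,\qquad \sigma-(\varepsilon-g)\psi\quad\text{otherwise}.$$
For small $\varepsilon$ it lies between $\tau$ and $\sigma$.

iii) The resulting chain depends continuously on $\varepsilon$ and stays in the corridor. On a subinterval of $I_i$, $|\delta|$ decreases strictly. Hence the area decreases, which is impossible.
\end{proof}

A cell with $d_C\ne0$ has at most $n_i$ zeros, so a short piece which is not null needs a blocked end. We show next that this has a cost for the neighbour.

Let $\xi$ be a blocked end of piece $i$, and let $C$ be the cell of the piece which contains $\xi$. We say that the end is \emph{strongly blocked} if $\hat\sigma\ne\sigma_i$ and all the complex zeros of $d_C$, if any, are real and lie on the same side of $\xi$ as $C$. Since $\hat\sigma\ne\sigma_i$, the point $\xi$ is then not a blocked end of the neighbour.

\begin{pro}\label{pro:block}
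Let piece $i$ of a jammed chain be proper.
\begin{enumerate}
\item[a)] Assume that no proper neighbour has the polynomial $\sigma_i$, and let $C$ be a cell of the piece with $d_C\ne0$. Then $\nu(C)$ is at most $n_i$ plus the number of strongly blocked ends of the piece in $C$. In particular, if the piece is short and not null, it has a strongly blocked end.
\item[b)] Let $\xi$ be a strongly blocked end which is not a node. Let piece $l$ be the neighbour at $\xi$, and $C'$ its cell containing $\xi$. Then $Z(C')\le n_l-2$, and piece $l$ is long.
\end{enumerate}
\end{pro}
\begin{proof}
a) If $Z(C)=n_i$, all zeros of $d_C$ lie in $C$, so every blocked end in $C$ is strongly blocked. If $Z(C)=n_i-1$ and $C$ contains two blocked ends, then $d_C$ has at most one zero outside $C$, and this zero is real. Hence one of the two ends is strongly blocked. In the other cases $\nu(C)\le n_i$. The last assertion follows from Theorem~\ref{thm:alt}.

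b) By translation, reflection and change of sign, assume that $\xi=0$, $\delta(0)>0$ and that the cell $C$ of piece $i$ lies to the left of $0$. All zeros of $d_C$ are negative, so its coefficients are nonnegative. Since $0$ is not a node,
$$d_{C'}-d_C=\hat\sigma-\sigma_i=\alpha t^{2m}+\text{higher order terms},\qquad\alpha>0,\quad m\ge1.$$
Thus the coefficients of $d_{C'}$ of order at most $2m$ are nonnegative, and that of order $2m$ is positive. The sequence of coefficients has at most $n_l-2m$ sign changes. By Descartes' rule of signs, $d_{C'}$ has at most $n_l-2$ positive zeros, counted with multiplicity. If piece $l$ were short, its weight would be at most $n_l-1$, contrary to Theorem~\ref{thm:alt}.
\end{proof}

\section{The number of knots of a jammed chain}\label{sec:four}

\subsection{Pieces of arbitrary degrees}

\begin{pro}\label{pro:three}
If piece $i$ of a jammed chain and all its neighbours lie over one panel $K$, then $\delta=0$ on $K$.
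\end{pro}
\begin{proof}
i) We first show that the conclusion holds when two consecutive pieces $l,l+1$ are null and lie over $K$. Shift $x_{l+1}$ to $x_{l+2}$. Then let $t$ run from $x_{l+2}$ to the right end of $K$, and form the following chain:
\begin{itemize}
\item piece $l$ is the graph of $\tau$ over $[x_l,t]$;
\item piece $l+1$ is the vertical segment from $\tau(t)$ to $\sigma(t)$;
\item for $k\ge l+2$, piece $k$ is the graph of $\sigma$ over $[\max(x_k,t),\max(x_{k+1},t)]$.
\end{itemize}
This is a move, which we call a \emph{sweep}. Since the area cannot decrease, $\delta=0$ on the part of $K$ to the right of $x_l$. A sweep to the left, starting from the original chain, treats the rest of $K$.

ii) Suppose that piece $i$ is proper and not null. If a proper neighbour has the polynomial $\sigma_i$, shift the common knot until this neighbour is a point. By Proposition~\ref{pro:block}~a), piece $i$ now has a strongly blocked end. The neighbour there is proper and lies over $K$. So it is short, and the end is not a node. This contradicts Proposition~\ref{pro:block}~b).

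iii) Suppose that piece $i$ is a point over $\xi$ and is not null, say $\delta(\xi)>0$. If a neighbour $l$ is proper, it has a single cell, and its end $\xi$ is not blocked. By Theorem~\ref{thm:alt}, the polynomial of that cell has $n_l$ zeros in the cell. Hence $\delta$ decreases strictly as one goes from $\xi$ into $I_l$.

Replace piece $i$ by the graph of $\tau+\delta(\xi)-\varepsilon$ over an interval $[\xi^-,\xi^+]$, defined as follows. On the side of a proper neighbour, $\xi^\pm$ is the nearest point where $\delta=\delta(\xi)-\varepsilon$, and the neighbour is shortened. On any other side, $\xi^\pm=\xi$, and the neighbour, if there is one, becomes a vertical segment.

If some neighbour is proper, this is a move for small $\varepsilon$, and it decreases the area. Otherwise let $\varepsilon$ increase to $\delta(\xi)$, and then sweep towards a side on which $K$ extends beyond $\xi$. The vertical neighbour needed for this exists, because $\xi$ is not the end of $[a,b]$ on that side. Again the area decreases. So this case is impossible.

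iv) Therefore piece $i$ is null. Let piece $l$ be a neighbour. If it were not null, it would be proper and short, with a loose end. The zero at this end is not counted, so its weight would be at most $(n_l-1)+1$, contrary to Theorem~\ref{thm:alt}. Hence piece $l$ is null, and i) applies.
\end{proof}

\begin{pro}\label{pro:3q}
If a jammed chain has $\delta\ne0$, then $p\le3q-1$.
\end{pro}
\begin{proof}
Call a panel \emph{live} if $\delta$ does not vanish identically on it. Proposition~\ref{pro:three} shows that $q\ge1$. It also shows that a live panel contains at most three of $x_1,\dots,x_p$, counted with repetition, and at most one if the panel is $K_0$ or $K_q$. These bounds remain valid after any shift.

Let $D$ be a maximal interval made of consecutive panels which are not live, say $k$ of them. At least one end of $D$ belongs to a live panel. Let $D^\circ$ be the set of points of $D$ which belong to no live panel. The breakpoints of $\sigma$ in $D^\circ$ are among the $k-1$ nodes interior to $D$. Leave one knot on each of these breakpoints, and let all other knots $x_l\in D^\circ$, $1\le l\le p$, travel to that end of $D$. Every breakpoint remains a knot. A piece which changes is at each moment either a point or the graph of one of the $\tau_j$, and $\tau_j\in\Pi_n$. So this is a shift.

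After doing this for each $D$, there are no more knots outside the live panels than there are panels which are not live. Hence $p\le1+3(q-1)+1$.
\end{proof}

\subsection{Pieces of equal degree}

In this subsection $n_0=\dots=n_p=n$. If $\sigma$ has $p-s$ breakpoints, we leave one knot on each of them and call the other $s$ knots \emph{spare}. Since the degrees are equal, spare knots can be shifted anywhere.

\begin{pro}\label{pro:spare}
If a jammed chain has $\delta\ne0$ and $s\ge1$, then $p\le q-1$.
\end{pro}
\begin{proof}
The breakpoints cut $[a,b]$ into closed intervals, which we call \emph{arcs}. An arc is null if $\delta$ vanishes on it.

i) The function $\delta$ vanishes at the ends of every arc. Indeed, suppose that $\delta(\xi)\ne0$ at such an end. If $\xi$ is a breakpoint, the inequality which defines a blocked end fails for at least one of the two adjacent polynomials; choose its arc. If $\xi\in\{a,b\}$, choose the arc containing $\xi$. Shift all spare knots to one interior point of this arc, close to $\xi$. The piece between $\xi$ and that point has no zero and at most one blocked end. This contradicts Theorem~\ref{thm:alt}.

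ii) An arc which is not null has at least $s+1$ nodes in its interior. Otherwise, shift a spare knot to each of these nodes, and multiply $\delta$ on the arc by a factor decreasing from $1$ to $0$. By i) this is a move, and it decreases the area.

iii) If a breakpoint $\xi$ is not a node, neither adjacent arc is null. They cannot both be null, since the polynomial changes at $\xi$. Suppose that exactly one is null. In the other arc $\xi$ is then an isolated zero of $\delta$. Shift all spare knots to an interior point of that arc, close to $\xi$. The piece so created has the loose end $\xi$ and no other zero. Its weight is at most $1$, contrary to Theorem~\ref{thm:alt}.

iv) Let $m\ge1$ be the number of arcs which are not null, and $k$ the number of breakpoints which are nodes. By iii), at most $m-1$ breakpoints are not nodes. Using ii),
$$p\le k+(m-1)+s\le k+m(s+1)-1\le q-1.\qedhere$$
\end{proof}

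\begin{pro}\label{pro:count}
If a jammed chain has $\delta\ne0$ and $s=0$, then $2p\le(n+1)q$. If moreover $n=1$, then $p\le q-1$.
\end{pro}
\begin{proof}
All pieces are proper, and consecutive pieces have different polynomials. Give $n+1$ tokens to each node, and one token to each of $a$ and $b$. Redistribute them by two rules.
\begin{itemize}
\item A node interior to a piece gives all its tokens to that piece.
\item A piece receives two tokens at each of its strongly blocked ends, and a short null piece receives one token at each of its ends. These tokens are paid by the end itself if it is a node, $a$ or $b$. Otherwise they are paid by the neighbour.
\end{itemize}
A knot which is a node pays at most two tokens. Indeed, it is strongly blocked for at most one piece, and in that case neither adjacent piece is null. The points $a$ and $b$ pay at most one token each. So no point pays more than it has. We show that every piece finishes with at least two tokens.

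i) Suppose that a piece pays $k\in\{1,2\}$ tokens at its end $\xi$, and let $C$ be its cell there. Then $\xi$ is neither a node nor a blocked end of this piece. We claim that $d_C\ne0$ and $Z(C)\le n-k$. For $k=2$ this is Proposition~\ref{pro:block}~b). For $k=1$, one has $d_C\ne0$ because $\xi$ is a breakpoint, and the zero at the loose end $\xi$ is not counted. If the piece were short, its weight would be at most $n$. So it is long, the other end of $C$ is interior to it, and
\begin{equation}\label{pay}
\nu(C)\le n-k.
\end{equation}

ii) By i), a short piece pays nothing. It receives at least two tokens: by the second rule if it is null, and by Proposition~\ref{pro:block}~a) if it is not.

iii) Consider a long piece with $r$ interior nodes. Put $\nu^*(C)=\nu(C)$ if $d_C\ne0$, and $\nu^*(C)=n$ if $d_C=0$. The sum of $\nu^*$ over its $r+1$ cells is at least $n+1$. If no $d_C$ is zero, this is Theorem~\ref{thm:alt}. If some $d_C$ is zero, then $\delta$ vanishes at a node shared with an adjacent cell of the piece, and that cell has $\nu^*\ge1$.

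Let $C_1,C_2$ be the two outer cells. Let $g_1,g_2$ be the amounts paid at the corresponding ends, minus the amounts received there. Then
$$g_l\le n-\nu^*(C_l),\qquad l=1,2.$$
If the piece pays, this is (\ref{pay}). If it receives, then $g_l=-2$ and $\nu(C_l)\le n+1$. Otherwise $g_l=0$, and $\nu^*(C_l)\le n$ by definition or by Proposition~\ref{pro:block}~a). Each of the $r-1$ inner cells has $\nu^*\le n$. Therefore
\begin{equation}\label{long}
g_1+g_2\le2n-\big(n+1-(r-1)n\big)=rn-1.
\end{equation}
The piece obtains $r(n+1)$ tokens from its nodes, so it keeps at least $r+1\ge2$.

Summing over the pieces gives $2(p+1)\le(n+1)q+2$.

iv) Let $n=1$ and suppose that $p=q$. Then equality holds in the last inequality. So each piece finishes with exactly two tokens, and the nodes and the points $a,b$ keep none. By iii), every long piece has $r=1$. Distinct lines are not tangent, so no end is blocked and $g_1,g_2\ge0$. By (\ref{long}), no piece pays anything.

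Since $a$ pays its token, piece $0$ is short and null. If piece $i<p$ is short and null, its token at $x_{i+1}$ must come from a node. This node pays two tokens, so piece $i+1$ is short and null too. By induction $\delta=0$, a contradiction.
\end{proof}

These bounds combine into a deformation theorem, in which $f$ plays no part.

\begin{thm}\label{thm:def}
Assume (A) or (B). There is a chain $c_\tau$, whose trace is the graph of $\tau$, which can be reached by a move from every chain.
\end{thm}
\begin{proof}
Move to a jammed chain by Proposition~\ref{pro:jam}. This chain has $\delta=0$. In situation (A), and in situation (B) with $n\ge5$, this follows from Proposition~\ref{pro:3q}, since $p\ge3q$. In situation (B) with $n\le4$, it follows from Propositions~\ref{pro:spare} and~\ref{pro:count}, since $p\ge q$ and, for $n\ge2$, $2p>(n+1)q$.

Now leave one knot on each breakpoint of $\tau$ and shift all others to $b$. The resulting chain does not depend on the starting chain.
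\end{proof}

\section{Application to the free knots problem}\label{sec:five}

\subsection{A necessary condition for path-minimality}

\begin{thm}[Global necessary condition]\label{thm:main}
Let $f$ be continuous, assume (A) or (B), and let $e>E_{n,q}(f)$.
\begin{enumerate}
\item The sets $\{x\in\overline X:\theta(x)\le e\}$ and $\{x\in X:\theta(x)<e\}$ are nonempty and path-connected.
\item If $x\in\overline X$ and $\theta(x)>E_{n,q}(f)$, there is a path in $\overline X$ on which $\theta\le\theta(x)$, and which leads from $x$ to a point where $\theta<e$.
\item Every path-minimal point $x$, and in particular every strict local minimiser of $\theta$, satisfies $\theta(x)\le E_{n,q}(f)$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose a continuous spline $\tau$, with $q$ interior knots and pieces in $\Pi_n$, such that $\|\tau-f\|<e$. Let $y$ be the knot vector of $c_\tau$, so that $\theta(y)\le\|\tau-f\|$. Given $x\in\overline X$, take a chain with knots $x$ and error $\theta(x)$. Theorem~\ref{thm:def} and (\ref{err}) give a path from $x$ to $y$ on which
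\begin{equation}\label{path}
\theta\le\max\,[\,\theta(x),\ \|\tau-f\|\,].
\end{equation}

1) The assertion on the first set follows from (\ref{path}). The second set is nonempty, because $\theta$ is continuous and $X$ is dense in $\overline X$. By (\ref{path}), any two of its points are joined by a path $\gamma:[0,1]\to\overline X$ on which $\theta<e$. Fix $x^*\in X$. For small $\eta>0$, the path
$$s\mapsto\gamma(s)+\eta\,s(1-s)\,(x^*-\gamma(s))$$
has the same ends and lies in $X$. By Proposition~\ref{pro:cont} and compactness, $\theta<e$ on it.

2) Choose $\tau$ so that also $\|\tau-f\|<\theta(x)$, and use (\ref{path}).

3) If $\theta(x)>E_{n,q}(f)$, part 2 with $e=\theta(x)$ shows that $x$ is not path-minimal.
\end{proof}

For example, let $n=\min_in_i$, and suppose that $E_{n,k}(f)\le M(k+1)^{-\alpha}$ for all $k\ge0$, with $\alpha>0$. Then every path-minimal point satisfies $\theta(x)\le3^\alpha M(p+1)^{-\alpha}$. For linear splines there is no loss at all.

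\begin{thm}\label{thm:lin}
Let $f$ be continuous and $n_0=\dots=n_p=1$. A point of $\overline X$ minimises $\theta$ globally if and only if it is path-minimal. The global minimisers in $\overline X$ form a connected set. A strict local minimiser, if there is one, is the only global minimiser.
\end{thm}
\begin{proof}
One has $Q_1(p)=p$ and $E_{1,p}(f)=\min_{\overline X}\theta$, so the equivalence follows from Theorem~\ref{thm:main}. The set of minimisers is the intersection of the nested compact connected sets $\{\theta\le e\}$, $e>E_{1,p}(f)$. Hence it is connected. A strict local minimiser is an isolated point of this set, and therefore its only point.
\end{proof}

\subsection{The number $Q_n(p)$ cannot be increased}

\begin{thm}\label{thm:sharp}
Let $n,p\ge1$, $n_0=\dots=n_p=n$ and $q=Q_n(p)+1$. There are a continuous function $f$, a point $x\in X$ and a closed cube $B\subset X$ centred at $x$ such that
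$$\theta(x)>E_{n,q}(f),\qquad\theta\ge\theta(x)\ \text{on }B,\qquad\theta>\theta(x)\ \text{on the boundary of }B.$$
In particular, $x$ is a path-minimal local minimiser. If $n\ge5$, it can be taken to be a strict local minimiser.
\end{thm}
\begin{proof}
i) \emph{The arrangement of the pieces.} We describe the pieces from left to right by a word in the letters $L$ (long), $O$ (null) and $T$ (tangent). Each $O$ has only letters $L$ as neighbours. Each $T$ is \emph{held} by one adjacent $L$. The \emph{load} of an $L$ is the number of adjacent letters $O$ plus twice the number of letters $T$ which it holds. The following words contain $q$ letters $L$, each of load at most $n-1$. Here $k=\lfloor q/2\rfloor$, and the letters in square brackets are present only when $q$ is odd.
$$\begin{array}{c|c|c}
n&\text{word}&\text{length}\\ \hline
1&L^q&q\\
2&O\,(LLO)^k\,[L]&\lfloor3q/2\rfloor+1\\
3&O\,(LO)^q&2q+1\\
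4&O\,(LTTLO)^k\,[LO]&\lfloor5q/2\rfloor+1\\
\ge5&(TLT)^q&3q
\end{array}$$
By (\ref{Q}), $p+1$ lies between $q$ and the length of the word. Deleting letters $O$ or $T$ preserves the stated properties, so we may reduce the length to $p+1$. Take any $x\in X$, label the intervals $I_i$ by this word, and place one node in the interior of each interval $L$.

ii) \emph{The splines $\sigma$ and $\tau$.} We choose a member of $\Pi_n$ on each cell. On an interval $O$ take zero. On an interval $T$ take a polynomial with $n$ simple zeros in its interior. On a cell of an interval $L$, with outer end $\xi$, proceed as follows.
\begin{itemize}
\item If the neighbour at $\xi$ is an $O$, take a polynomial with simple zeros at $\xi$ and at $n-1$ interior points of the cell.
\item If the neighbour at $\xi$ is a $T$ held by this $L$, with polynomial $d$, take $d+(t-\xi)^2S$ with $S\in\Pi_{n-2}$ and $S(\xi)d(\xi)>0$. Here $n\ge4$. The values of $S$ can be prescribed at $n-2$ further points of the cell, including the node. Choose them so that $d+(t-\xi)^2S$ changes sign at least $n-2$ times in the cell and does not vanish at the node.
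\item Otherwise take a polynomial with $n$ simple zeros in the interior of the cell.
\end{itemize}
At an end of an interval $O$, the adjacent polynomials vanish. At all other ends of cells they do not. Working from left to right, multiply the polynomials by nonzero constants so that they form a continuous function $\delta$. A $T$ and the cell holding it receive the same constant.

Write $\delta=\sigma-\tau$, where $\sigma\in\Sigma(x)$ collects the changes of polynomial at the knots and $\tau$ has breakpoints only at the nodes. By construction, $\sigma_{i-1}\ne\sigma_i$ for all $i$. On each interval $L$, the number of sign changes of $\delta$ is at least $2n$ minus the load, hence at least $n+1$.

iii) \emph{The function $f$.} Mark $n+2$ interior points in each interval $L$, and $n+1$ in each interval $T$, at which $\delta$ is nonzero and alternates in sign. Mark any $n+2$ interior points in each interval $O$. Fix $e>\|\delta\|$ and $\eta\in(0,e)$.

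Let $\varphi$ be a sum of hat functions with disjoint supports, peaking at the marked points and supported in the interiors of the $I_i$. At a marked point $t$ of an $L$ or a $T$, the height is $e\,\mathrm{sign}\,\delta(t)$, and $\delta$ keeps its strict sign on the support. In an $O$, the heights are $e-\eta$ and $-(e-\eta)$ alternately. Put $f=\sigma-\varphi$. Then $\|\sigma-f\|=e$, whereas $|\tau-f|=|\varphi-\delta|<e$ everywhere. So $E_{n,q}(f)<e$.

iv) \emph{The function $\theta$ near $x$.} Choose $\rho>0$, independent of $\eta$, such that the intervals $[x_i-\rho,x_i+\rho]$, $1\le i\le p$, are disjoint, lie in $(a,b)$ and contain no marked point. Require also that $x_i$ is the only zero of $\sigma_i-\sigma_{i-1}$ in the $i$-th of them. Let $B=\{y\in X:\max_i|y_i-x_i|\le\rho\}$.

Suppose that $y\in B$, $\tilde\sigma\in\Sigma(y)$ and $\|\tilde\sigma-f\|\le e$. Set $u_i=\tilde\sigma_i-\sigma_i\in\Pi_n$. If $I_i$ is an $L$ or a $T$, then $u_i\delta\le0$ at its marked points.

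For an $L$, the polynomial $u_i$ alternates weakly in sign at $n+2$ points, so $u_i=0$. It follows that $\|\tilde\sigma-f\|=e$. Thus $\theta\ge e$ on $B$, and $\theta(x)=e$.

For a $T$, let $\xi$ be the end at which it is held, and $\xi'$ the corresponding knot of $y$. Since the holding polynomial is unchanged, continuity of $\tilde\sigma$ gives $u_i(\xi')=(\xi'-\xi)^2S(\xi')$. Hence $\delta(\xi)u_i(\xi')\ge0$. Now expand $\delta(\xi)u_i(\xi')$ by the Lagrange formula at the $n+1$ marked points. The point $\xi'$ lies outside their span, and $\delta(\xi)$ has the sign of $\delta$ at the nearest of them. So every term is nonpositive. All terms therefore vanish, and $u_i=0$.

For an $O$ with marked points $t_0<\dots<t_{n+1}$, one has $(-1)^lu_i(t_l)\le\eta$ for all $l$. The divided difference of $u_i$ at these points is zero, that is, $\sum_l\lambda_l(-1)^lu_i(t_l)=0$ with fixed $\lambda_l>0$. So each $|u_i(t_l)|$ is at most a fixed multiple of $\eta$.

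Altogether $\|u_i\|\le M\eta$ for all $i$, with $M$ independent of $\eta$, $y$ and $\tilde\sigma$. Continuity of $\tilde\sigma$ now gives
$$|(\sigma_i-\sigma_{i-1})(y_i)|=|(u_i-u_{i-1})(y_i)|\le2M\eta.$$
For $\eta$ small enough, this excludes $y_i=x_i\pm\rho$. Hence $\theta>e$ on the boundary of $B$. If $n\ge5$, there is no letter $O$. Then all $u_i$ vanish and $y=x$, so the minimum is strict.
\end{proof}

In this example no knot is a point of maximal deviation of $\sigma$, so $x$ is also a local w-minimum. For $n\ge2$ one has $Q_n(p)+1\le p$, and $x$ is not a global minimiser. Thus the equivalence in Theorem~\ref{thm:lin} fails for every common degree $n\ge2$ and every $p$.

\subsection{Neutral knots and connection with existing results}

Theorems 5.1 and 5.2 of \cite{CSU} and Theorem~\ref{thm:main} above all rest on displacements of the knots which do not increase the error. The former show when one small step is available, and that step may leave $\theta$ unchanged. The latter gives a strict decrease whenever $\theta(x)>E_{n,q}(f)$, and carries it down to any level above $E_{n,q}(f)$. Theorem~\ref{thm:main} does not contain the alternance counts of \cite{CSU17,CSU,SU}, since it concerns a different notion of minimality. At a strict local minimiser it applies in addition to them. The example of section~\ref{sec:two} shows that w-minimality alone cannot give its conclusion.

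In \cite{SU}, a knot is called neutral when the spline is differentiable there. Such knots do not enter the conditions of \cite{CSU}, whose authors raise the question of their role. In our setting this role can be measured. Suppose that the chain of Proposition~\ref{pro:count} has no neutral knot. Then no end is blocked, and a long piece pays at most two tokens. Four tokens per node therefore suffice, and $p\le2q$ in every degree. So, for equal degrees, neutral knots account for the whole increase of the critical ratio $p/q$ from $2$ at $n=3$ to $5/2$ at $n=4$ and $3$ at $n\ge5$.

The use of paths and connected sublevel sets in place of local minima is borrowed from the study of neural networks. Our non-global path-minimal points correspond to the spurious valleys of Venturi, Bandeira and Bruna \cite{VBB}. There, such valleys are excluded when the width reaches an intrinsic dimension of the model \cite{VBB}, or the number of samples \cite{Ng}. Approximation properties have been used to bound the height of the barriers \cite{Ba,FB}. In the univariate uniform setting of this paper, there is no barrier at all above the level $E_{n,q}(f)$, and for equal degrees the largest admissible $q$ is known exactly.

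Our proofs do not show that $\theta$ is monotone along the descent. They also do not give an algorithm, because the moves are directed by the competitor $\tau$. It remains to find such paths without knowing $\tau$, to determine the best $q$ for each sequence of unequal degrees, and to treat splines of higher smoothness.

\begin{thebibliography}{99}

\bibitem{Ba} S. Baturin, From approximation rates to loss-landscape barrier decay in shallow ReLU networks, arXiv:2602.17596 (2026).

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Br} D. Braess, \emph{Nonlinear Approximation Theory}, Springer, 1986.

\bibitem{CSU17} J.-P. Crouzeix, N. Sukhorukova and J. Ugon, Characterization theorem for best polynomial spline approximation with free knots, variable degree and fixed tails, \emph{J. Optim. Theory Appl.} 172 (2017), 950--964.

\bibitem{CSU} J.-P. Crouzeix, N. Sukhorukova and J. Ugon, Alternance theorems and Chebyshev splines approximation, arXiv:1801.06930 (2018).

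\bibitem{FB} C. D. Freeman and J. Bruna, Topology and geometry of half-rectified network optimization, arXiv:1611.01540 (2016).

\bibitem{Mu} B. Mulansky, Chebyshev approximation by spline functions with free knots, \emph{IMA J. Numer. Anal.} 12 (1992), 95--105.

\bibitem{Ng} Q. Nguyen, On connected sublevel sets in deep learning, arXiv:1901.07417 (2019).

\bibitem{Nu} G. N\"urnberger, \emph{Approximation by Spline Functions}, Springer, 1989.

\bibitem{PPS} V. Peiris, D. K. Pham and N. Sukhorukova, Best free knot linear spline approximation and its application to neural networks, arXiv:2404.00008 (2024).

\bibitem{Sc} L. Schumaker, Uniform approximation by Chebyshev spline functions. II: Free knots, \emph{SIAM J. Numer. Anal.} 5 (1968), 647--656.

\bibitem{SU} N. Sukhorukova and J. Ugon, Characterisation theorem for best polynomial spline approximation with free knots, \emph{Trans. Amer. Math. Soc.} 369 (2017), 6389--6405.

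\bibitem{VBB} L. Venturi, A. S. Bandeira and J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, \emph{J. Mach. Learn. Res.} 20 (2019), paper 133.

\end{thebibliography}

\end{document}
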